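\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,total={7in,9.5in}]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\KL{\mathrm{KL}}
\def\MI{\mathrm{MI}}
\def\Id{\mathrm{Id}}

\title{\bf Learning with latent group sparsity\\ below the clustering threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explanatory variables often fall into groups that are visible only through a noisy network. We ask how much such a network is worth for regression, particularly when it is too noisy to be clustered. The network is a Stochastic Block Model on $p$ variables, with $k$ blocks of mean size at least $\log^3p$ and edge probabilities at most $1/2$ and of bounded ratio. The coefficients are arbitrary on $g$ blocks and zero elsewhere, the design is orthogonal, and the model parameters are known. Per active coefficient, the risk is of order $1$ with known groups and about $2\log(k/g)$ for the lasso. We give a heat flow rule, running in nearly linear time, whose risk is $O(1+\log_+(1/\theta))$, where $\theta$ is the Kesten--Stigum signal-to-noise ratio. It therefore attains the known-groups rate at every constant fraction of the Kesten--Stigum clustering threshold. A second rule attains an explicit risk curve, which we show to be unimprovable, up to $o(\log p)$, by estimators of degree $o((\log p/\log\log p)^2)$ in the network. Without computational constraints, we prove that the minimax risk is $\min\{2\log(k/g),(2\log k-\cI)_+\}+o(\log k)$ as $k/g\to\infty$, where $\cI\asymp k\theta$ is the information in the edges at one vertex. The upper bounds extend, on an event of probability tending to one, to isotropic Gaussian designs whose sample size is much larger than the sparsity times $\log p$.
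\end{abstract}

\section{Introduction}\label{sec:intro}

High-dimensional estimation is feasible only when the unknown object has some structure, and the gain depends on how much of that structure the statistician can see. Sparsity is the standard example. When the relevant variables are unknown, each one costs a logarithmic factor, which pays for locating it.

This factor disappears when variables become relevant in large known groups, as with genes in a pathway or sensors in a region. In applications, however, the groups are seldom given. One has instead a network on the variables, in which members of a group are somewhat more likely to be linked. The basic model for such a network is the \textit{Stochastic Block Model} (\textit{abbrv.} SBM). For sparse SBMs, efficient clustering is conjectured to become impossible below the Kesten--Stigum threshold \citep{decelle}. This has been proved for low-degree polynomial methods when the number of blocks is well below the square root of the number of vertices \citep{sohnwein,chin}.

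Ghosh and Mukherjee \citep{gm22} proposed to bypass clustering, and to let heat flow on the network carry the group structure into the regression. Their guarantees concern networks whose groups are plainly visible, where clustering would also succeed. The proposal raises a more basic question. \textit{Can one profit from latent groups when they cannot be found from the network, and if so, by how much?}

We answer this question for SBM networks whose two edge probabilities have bounded ratio, under the assumptions of Section~\ref{sec:setup}. The risk of efficient regression does not jump at the clustering threshold. It grows at most logarithmically in the factor by which the network falls short of that threshold, and the known-groups rate survives any constant shortfall. The reason is that the responses indicate where heat should be injected, and this amplifies the network signal. We compute the leading constant of the resulting risk and prove a matching lower bound for low-degree methods. We also determine the leading constant of the unrestricted minimax risk. With one active block, for example, an information level $\cI$ lowers the minimax risk by $\cI$, whereas it enters the low-degree bound only through $\log\cI$.

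The lower bounds are for orthogonal designs. The sharp computational bound concerns low-degree polynomials, and is evidence, rather than proof, of a barrier for all polynomial time algorithms. For dense networks with a single block we supplement it with a reduction from the planted clique problem, which gives the same order with a smaller constant.

\section{The lasso and its network-assisted relatives}\label{sec:related}

With $s\ll p$ relevant variables, $n$ observations and noise level $\sigma$, the lasso \citep{tibshirani} under an orthogonal design has worst-case squared error asymptotic to $2\sigma^2s\log(p/s)/n$, and this is minimax \citep{djhs}. For large known groups, the group lasso \citep{yuanlin} reduces the error to $O(\sigma^2s/n)$ \citep{lounici}. For unknown groups, B\"uhlmann et al.\ \citep{buhlmann} cluster the variables first. The heat flow penalty of \citep{gm22} omits this step, and is shown there to approach the group lasso when the groups are the connected components of the network. The sequel \citep{gm25} proposes to revert to the lasso when the group structure is weak. Our results quantify how weak it must be before this is the right choice.

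Nandy and Sen \citep{nandysen} study Bayes optimal regression with network side information, in a proportional regime with a fixed prior on the coefficients. Here the coefficients are arbitrary, the number of groups may grow, and the logarithmic factor itself is at stake. In community detection, side information has been studied in \citep{kanade,deshpande,saad}. In particular, Kanade, Mossel and Schramm \citep{kanade} showed that with many blocks, a few revealed labels permit recovery below the Kesten--Stigum threshold. In our problem the side information is the unknown signal, so its strength is chosen adversarially and may vary between vertices.

Several of our tools have precedents. Repeated degree thresholding on fresh vertices is due to Dekel, Gurel-Gurevich and Peres \citep{dekel}. The cumulant method for low-degree estimation is due to Schramm and Wein \citep{schrammwein}; see \citep{luogao} for its use in block models. Our information-theoretic lower bound is an area argument, of the kind used for all-or-nothing phenomena in \citep{reeves}.

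\section{Block model networks and the price of latent groups}\label{sec:setup}

Give the variables independent uniform labels $x_1,\dots,x_p\in\{1,\dots,k\}$. The \textit{blocks} $\cC_c=\{i:x_i=c\}$ have mean size $m=p/k$, and $\cC(v)$ denotes the block of $v$. Given the labels, edges appear independently, with probability $a$ within a block and $b$ between blocks. We observe the adjacency matrix $A$ but not the labels. Throughout, for a fixed $\rho>1$,
\begin{equation}\label{eq:standing}
m\ge\log^3p,\qquad 0<b<a\le\min\{1/2,\rho b\}.
\end{equation}
All parameters other than $\rho$ may vary as $p\to\infty$, so both bounded-degree and dense networks are covered. Constants $C,c>0$ depend only on $\rho$.

We also observe $Y=X\beta+\sigma\zeta$, where $\zeta\sim N(0,\Id_n)$ is independent of the labels and the network. The vector $\beta$ vanishes outside a union $S$ of $g$ \textit{active} blocks and is otherwise arbitrary. Put $s=gm$. Except in Section~\ref{sec:design}, we take $X^\top X=n\Id_p$, so that prediction and estimation errors coincide. In units where $\sigma^2/n=1$, the sufficient statistic $y=X^\top Y/n$ satisfies
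\[
y=\beta+z,\qquad z\sim N(0,\Id_p).
\]
An estimator $\hat\beta$ may use $(A,y)$, the parameters $(a,b,k,g,\sigma)$ and independent randomness. Its \textit{risk per active coefficient} is
\[
\cR(\hat\beta)=\frac1s\,\E_x\sup_\beta\E\big[\|\hat\beta-\beta\|^2\mid x\big],
\]
where the supremum is over all $\beta$ supported on $g$ blocks.

The following quantities govern the problem:
\[
\ell=\log\frac kg=\log\frac ps,\qquad
\kappa=\frac{(a-b)^2}{b},\qquad
\theta=\frac{\kappa m}{k},\qquad
\Delta=\max\Big\{\log\frac1\theta,0\Big\},\qquad
\cI=m\,\KL(a\|b).
\]
Here $\KL(a\|b)$ is the divergence between Bernoulli laws. Under \eqref{eq:standing} we have $\kappa\le\rho/2$ and $\KL(a\|b)\asymp\kappa$, so $\cI\asymp k\theta$. The Kesten--Stigum threshold of a sparse SBM lies at $\theta=1+O(1/k)$. The two benchmarks are $\cR\asymp1$ with known blocks and $\cR\approx2\ell$ for the lasso. Between them lies the curve
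\begin{equation}\label{eq:psi}
\psi(\Delta)=
\begin{cases}
\Delta, & 0\le\Delta\le 2\ell/3,\\[2pt]
2\big(\sqrt{2\ell-\Delta}-\sqrt{\ell-\Delta}\big)^2, & 2\ell/3\le\Delta\le\ell,\\[2pt]
2\ell, & \Delta\ge\ell.
\end{cases}
\end{equation}
It is non-decreasing, and
\begin{equation}\label{eq:holder}
|\psi(\Delta)-\psi(\Delta')|\le C\sqrt{\ell\,|\Delta-\Delta'|}.
\end{equation}

\section{Heat flux and two algorithms for implicit group sparsity}\label{sec:algo}

\subsection{The flux from a set of sources}

Let $L$ be the graph Laplacian, and place unit heat on each vertex of a set $U$ of \textit{sources}. A vertex $v\notin U$ initially warms at the rate $\frac{d}{dt}(e^{-tL}\one_U)_v|_{t=0}=\sum_{u\in U}A_{uv}$. We use the normalised flux
\[
H_v(U)=\frac1{a-b}\sum_{u\in U}(A_{uv}-b),
\]
which is an unbiased estimate of $|U\cap\cC(v)|$ with variance of order $|U|/\kappa$.

The following heuristic explains the algorithms. Suppose the active coefficients equal $\mu$, and take as sources the variables with $|y_u|\ge2\mu$. These include about $pe^{-2\mu^2}$ inactive variables, and about $me^{-\mu^2/2}$ members of each active block. At an active vertex, the squared ratio of signal to noise in the flux is then about $\theta e^{\mu^2}$. Once $\mu^2$ exceeds $\Delta$, the flux exposes the active vertices. For smaller $\mu$, estimating them by zero costs only $\Delta$ each.

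\subsection{Amplification and peeling}

Both algorithms assign to each vertex, independently, a uniformly random side in $\{1,2\}$ and at most one layer in $\{1,\dots,R\}$. Write $V_j$ for layer $j$ of side 1, and $w_j=\P(v\in V_j)$. Side 1 is used to \textit{select} vertices of side 2, and the procedure is then repeated with the sides exchanged. The output is
\begin{equation}\label{eq:output}
\hat\beta_v=
\begin{cases}
y_v & \text{if $v$ is selected},\\
\mathrm{sgn}(y_v)\big(|y_v|-\sqrt{2\ell}\big)_+ & \text{otherwise.}
\end{cases}
\end{equation}
No partition of the variables is estimated. Given $y$, the running time is $O(p\log p+|E|)$, where $|E|$ is the number of edges.

In Algorithm~\ref{alg:amp}, vertices that receive a large flux become sources, so that a weak initial signal grows from layer to layer. The constant $C_\star=C_\star(\rho)$ is fixed in the proof.

\begin{algorithm}[!ht]
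\caption{Amplification}\label{alg:amp}
\begin{algorithmic}[1]
\State $\mu^2\gets\Delta+C_\star\log(2+\Delta)$. If $2\mu^2>\ell$, select nothing and stop.
\State $h_j\gets\min\{2^j\mu^2,\ell\}$;\quad $R\gets\min\{j\ge1:h_j=\ell\}$
\State $w_j\gets2^{-j-1}$;\quad $\tau_j\gets\sqrt{2h_j}$;\quad $K_j\gets w_jm\,e^{-h_j/4}/h_j^2$
\State $U_1\gets\{u\in V_1:|y_u|\ge\tau_1\}$
\For{$j=2,\dots,R$}
\State $U_j\gets\{u\in V_j:|y_u|\ge\tau_j\text{ or }H_u(U_{j-1})\ge K_{j-1}\}$
\EndFor
\State Select each $v$ on side 2 with $H_v(U_R)\ge K_R$.
\end{algorithmic}
\end{algorithm}

Far below the threshold, the sources in blocks with large coefficients can create enough noise to hide the other active blocks. Algorithm~\ref{alg:peel} therefore bars vertices that have received a large flux from becoming sources.

\begin{algorithm}[!ht]
\caption{Peeling}\label{alg:peel}
\begin{algorithmic}[1]
\State $\Lambda\gets\log p$;\quad $\Delta'\gets\Delta+\sqrt\Lambda$. If $\Delta'>\ell-\sqrt\Lambda$, select nothing and stop.
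\State $t\gets\min\{\Delta',2(\ell-\Delta')\}^{1/2}$;\quad $\tau\gets\{2(t^2+\Delta')\}^{1/2}$;\quad $R\gets\lceil\log_2p\rceil$
\State $w_j\gets1/(2R)$;\quad $\tau_j\gets\tau$;\quad $K_j\gets2^{R-j}m\Lambda^2e^{-t^2/2}$
\For{$j=1,\dots,R$}
\State $U_j\gets\{u\in V_j:|y_u|\ge\tau\text{ and }H_u(U_i)<K_i\text{ for all }i<j\}$
\EndFor
\State Select each $v$ on side 2 with $H_v(U_j)\ge K_j$ for some $j$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:main}

The three theorems below refer to the model of Section~\ref{sec:setup}, including \eqref{eq:standing}. Proofs are in the appendix.

\begin{theorem}[Efficient estimation]\label{thm:alg}
For all sufficiently large $p$, the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:amp} satisfies $\cR\le C(1+\Delta)$. If $\Delta\le\ell/3$, it satisfies
\[
\cR\le\Delta+C\log(2+\Delta).
\]
\item[(b)] Algorithm~\ref{alg:peel} satisfies $\cR\le\psi(\Delta)+o(\log p)$.
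\end{enumerate}
\end{theorem}

By part (a), the risk is $O(1)$ whenever $\theta$ is bounded away from zero, however many blocks there are. The next theorem matches part (b).

\begin{theorem}[Low-degree lower bound]\label{thm:low}
Let $D=o((\log p/\log\log p)^2)$. Suppose each $\hat\beta_v$ is a polynomial of degree at most $D$ in the entries of $A$, with coefficients that are arbitrary measurable functions of $y$. Then
\[
\cR(\hat\beta)\ge\psi(\Delta)-o(\log p).
\]
\end{theorem}

Theorems~\ref{thm:alg}(b) and \ref{thm:low} identify the same leading constant whenever $s/p$ and $\theta$ are polynomially small in $p$. On this scale the network stops being useful at $\theta=g/k$, rather than at $\theta=1$. This is the point at which the subgraph on the \textit{active} blocks alone reaches the Kesten--Stigum threshold. For fixed $a,b$, with $g=1$ and $m=p^{1-\vartheta}$, the ratio $\psi(\Delta)/(2\log p)$ tends to $\vartheta-1/2$ for $1/2<\vartheta\le3/4$, and to $(1-\sqrt{1-\vartheta})^2$ for $3/4<\vartheta<1$. Thus the detection boundary of Ingster \citep{ingster} and Donoho and Jin \citep{donohojin} reappears as an estimation risk.

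Without computational restrictions the answer is very different.

\begin{theorem}[Minimax risk]\label{thm:minimax}
If $k/g\to\infty$, then
\[
\inf_{\hat\beta}\cR(\hat\beta)=\min\big\{2\ell,\ (2\log k-\cI)_+\big\}+o(\log k).
\]
\end{theorem}

Table~\ref{tab:phases} compares the three theorems for one active block.

\begin{table}[!ht]
\centering
\begin{tabular}{c|c|c}
\toprule
Network information & Minimax risk & Algorithm~\ref{alg:peel} and low-degree bound\\
\midrule
$\cI\le2\log k$ & $2\log k-\cI$ & $2\log k$\\
$2\log k\le\cI\le k^{1/3}$ & $0$ & $2\big(\sqrt{\log(k\cI)}-\sqrt{\log\cI}\big)^2$\\
$k^{1/3}\le\cI\le k$ & $0$ & $\log k-\log\cI$\\
$\cI\ge k$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Risk per active coefficient, up to $o(\log p)$, for $g=1$ and $\log k\asymp\log p$.}
\label{tab:phases}
\end{table}

For dense networks, a gap also follows from the \textit{planted clique conjecture}, as used in \citep{berthet,bbh}. It states that for each $\eta>0$, no randomised polynomial time test distinguishes, with advantage bounded away from zero, between $G(N,1/2)$ and the same graph with a clique planted on at most $N^{1/2-\eta}$ random vertices. We allow real arithmetic and sampling from explicit one-dimensional densities. The reduction needs a variant of the model in which the inactive variables belong to no block. The proof of Theorem~\ref{thm:alg} covers this variant, with $k=p/m$, because it uses only an upper bound on the sizes of inactive blocks.

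\begin{proposition}\label{prop:pc}
Fix $0<b<a\le\min\{2b,1/2\}$ and $\gamma\in(0,1/2)$, and let $m=\lfloor p^\gamma\rfloor$. Let the edge probability be $a$ inside one unknown set $\cC$ of size $m$ and $b$ elsewhere, and let $\beta$ be supported on $\cC$. Fix $0<r<2(\sqrt{1-\gamma}-\sqrt\gamma)^2$. Under the planted clique conjecture, no randomised polynomial time estimator satisfies $\sup_{\cC,\beta}\E\|\hat\beta-\beta\|^2\le rm\log p$ for all large $p$.
\end{proposition}

\section{Random designs in high dimensions}\label{sec:design}

An orthogonal design requires $n\ge p$. The next proposition, obtained by debiasing a pilot estimate on fresh observations, removes this requirement from the upper bounds.

\begin{proposition}\label{prop:design}
Let $X$ have i.i.d.\ $N(0,1)$ entries, independent of everything else, and let $n/(s\log p)\to\infty$. There are a deterministic $\tilde\sigma=(1+o(1))\sigma/\sqrt n$ and a randomised polynomial time map $(X,Y)\mapsto\tilde y$ such that the law of $\tilde y$ is within $o(1)$ of $N(\beta,\tilde\sigma^2\Id_p)$ in total variation, uniformly over $\beta$ with at most $2s$ non-zero entries.
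\end{proposition}

Apply our estimators to $\tilde y/\tilde\sigma$ and rescale. By coupling, the upper bounds of Theorems~\ref{thm:alg} and \ref{thm:minimax} then hold, up to a factor $1+o(1)$, for the loss $n\|\hat\beta-\beta\|^2/(\sigma^2s)$ restricted to an event of probability $1-o(1)$. In particular, polynomial time suffices for
\[
\|\hat\beta-\beta\|^2=O_P\big(\sigma^2s(1+\Delta)/n\big).
\]

\section{Conclusion}

In the block model studied here, efficient regression benefits from latent groups far below the Kesten--Stigum threshold, provided that the heat flow is driven by the responses. This gives a statistical reason, in addition to the computational one in \citep{gm22}, for treating the network and the responses together. Several questions remain. We have not derived the constant $\psi$ from the planted clique conjecture, and we have not treated adaptation to unknown parameters. Unbounded ratios $a/b$ may change the answer, as may designs such as the Gaussian Free Field, which carry their own information about the groups.

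\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Generalities}

We write $\Lambda=\log p$, take $p$ large, and let $\bar\Phi$ be the standard Gaussian upper tail. For a vector $y$ and a set $T$, the vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere. We use three standard facts.

\begin{enumerate}
\item[(F1)] $2\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, and $\bar\Phi(t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$.
\item[(F2)] (Bernstein.) A sum of independent $[0,1]$-valued variables with mean at most $M$ deviates from its mean by $d$ or more with probability at most $2\exp(-d^2/(2M+d))$.
\item[(F3)] Soft thresholding of $y_v$ at $\sqrt{2\ell}$ has mean squared error at most $e^{-\ell}+\min\{\beta_v^2,2\ell+1\}$; see \citep{dj94}.
\end{enumerate}

Put $m_\pm=m(1\pm5/\Lambda)$, and call the labelling \textit{regular} if all block sizes lie in $[m_-,m_+]$. By (F2) and $m\ge\Lambda^3$, this fails with probability at most $p^{-7}$. Each estimator in our upper bounds satisfies $\|\hat\beta-y\|\le p$, so irregular labellings contribute $o(1)$ to its risk. In proving the upper bounds we may therefore fix a regular labelling and a vector $\beta$. Note that $|S|\ell\le s\ell+5s$, so by (F3), selecting nothing in \eqref{eq:output} gives
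\begin{equation}\label{eq:soft}
\cR\le2\ell+C.
\end{equation}

\section{Theoretical analysis}

\subsection{Statements of the auxiliary lemmas}

The first three lemmas concern the algorithms. The labelling is fixed and regular.

\begin{lemma}\label{lem:flux}
Let $U$ be a fixed set and $v\notin U$. Suppose that $K>0$, $\max\{|U|,K\}\le N$, $h\ge1$ and $\kappa K^2\ge24\rho Nh$. Then
\[
\P\big(\big|H_v(U)-|U\cap\cC(v)|\big|\ge K/2\big)\le e^{-h}.
\]
\end{lemma}

In either algorithm, the \textit{past} at layer $j$ consists of the assignment of sides and layers, together with $U_1,\dots,U_{j-1}$. Edges from $V_j$ to earlier layers, and the noise on $V_j$, are independent of the past. Hence Lemma~\ref{lem:flux} applies conditionally, and the events $\{u\in U_j\}$, $u\in V_j$, are conditionally independent. Likewise, the edges between the two sides are independent of $U_1,\dots,U_R$.

\begin{lemma}\label{lem:layers}
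In either algorithm there is an event $\cE$, determined by the assignment and $U_1,\dots,U_R$, with $\P(\cE)\ge1-p^{-4}$, on which the following holds for every $j$. Let $W$ be a block or $S^c$. Let either $\omega_u=1$ for all $u$, or $\omega_u=\P(|y_u|\ge\tau_j)$ for all $u$. If $q\in[0,1]$ and $\P(u\in U_j\mid\mathrm{past})\le q\omega_u$ for all $u\in W\cap V_j$, then
\[
|U_j\cap W|\le1.1\,qw_j\sum_{u\in W}\omega_u+C\Lambda.
\]
If instead $\P(u\in U_j\mid\mathrm{past})\ge q\omega_u$ for all such $u$, then $|U_j\cap W|\ge0.9\,qw_j\sum_{u\in W}\omega_u-C\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:risk}
If every $v\notin S$ is selected with probability at most $2e^{-\ell}$, then
\[
\E\|\hat\beta-\beta\|^2\le Cs+\sum_{v\in S}\P(v\text{ is not selected})\min\{\beta_v^2,2\ell\}.
\]
\end{lemma}

The next lemma adapts the cumulant bound of \citep{schrammwein} to labels with unequal laws.

\begin{lemma}\label{lem:cumulant}
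Let the labels be independent with arbitrary laws, and put $\pi_i=\max_c\P(x_i=c)$. Fix $v$, and let $\xi=\one\{x_v\le g\}$ and $q=\E\xi$. If $D\ge1$ and
\[
\kappa\sum_i\pi_i^2\le(64\rho D^7)^{-\sqrt D},
\]
then $\E(f(A)-\xi)^2\ge q-2q^2$ for every polynomial $f$ of degree at most $D$.
\end{lemma}

Both halves of Theorem~\ref{thm:minimax} rest on counting the sets that look like blocks. Let $e(T)$ be the number of edges inside $T$, and put $d_0=6(\sqrt{am^3}+m)$. Define
\[
\cF=\Big\{W:\ m_-\le|W|\le m_+,\ \ \big|e(T)-a\tbinom{|T|}2\big|\le d_0\text{ for all }T\subseteq W\Big\}.
\]

\begin{lemma}\label{lem:count}
Let $k\to\infty$ and $\eps=(\log k)^{-1/4}$, and fix a regular labelling. With probability at least $1-e^{-m}$, every block belongs to $\cF$. Moreover, if $0\le u\le\log k$ and $U$ is a fixed set with $|U|\le me^u$, then
\[
\log\E\,\#\{W\in\cF:|W\setminus U|\le\eps m\}\le m\big[(u-\cI/2)_++C\eps\log k\big].
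\]
\end{lemma}

The last lemma is a variant of Jung's theorem on enclosing balls.

\begin{lemma}\label{lem:jung}
For any $y\in\R^p$ and any non-empty family $\cM$ of subsets of $\{1,\dots,p\}$, there is $\bar y\in\R^p$ such that $\|\bar y-y_T\|\le\max_{T'\in\cM}\|y_{T'\setminus T}\|$ for every $T\in\cM$.
\end{lemma}

\subsection{Proofs for the heat flow algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Apply (F2) to $\sum_{u\in U}A_{uv}$ with $M=aN$ and $d=(a-b)K/2\le aN$. The probability is at most $2\exp(-\kappa K^2/(12\rho N))\le2e^{-2h}\le e^{-h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
By (F2), a sum with mean $M$ lies within $M/30+C\Lambda$ of $M$, except with probability $p^{-6}$. Apply this to $\sum_{u\in W\cap V_j}\omega_u$, over the random assignment, and then to $|U_j\cap W|$, conditionally on the past. There are $O(p\Lambda)$ such sums. Let $\cE$ be the event that all these bounds hold, and combine the two bounds for each $W$ and $j$.
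\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The selection of $v$ uses $y$ only on the opposite side, so it is independent of $z_v$. A selected vertex therefore has mean squared error $1$, and an unselected one obeys (F3). Sum over $v$, using $pe^{-\ell}=s$ and $|S|\le2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Suppose first that $2\mu^2>\ell$. Then \eqref{eq:soft} gives $\cR\le C(1+\Delta)$. If also $\Delta\le\ell/3$, then $\ell/3<2C_\star\log(2+\ell)$, so $\ell$ is bounded and $\cR\le C$. It remains to prove $\cR\le\mu^2+C$ when $2\mu^2\le\ell$. In this case $h_1=2\mu^2$ and $\tau_1=2\mu$.

\textit{The parameters.} Since $e^{\mu^2-\Delta}=(2+\Delta)^{C_\star}$, we can choose $C_\star$ so that, for every $\Delta\ge0$,
\[
\mu^2\ge10,\qquad e^{h/2-\Delta}\ge768\rho h^6\quad\text{for all }h\ge2\mu^2.
\]
Put $N_j=4w_jpe^{-h_j}$. As $h_j\le\ell$, we have $N_j\ge4w_js\ge4gK_j$. Also $h_j\ge2^{j-1}$, so $w_j\ge1/(4h_j)$. Using $\kappa m^2=p\theta$ and $\theta\ge e^{-\Delta}$, we get
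\begin{equation}\label{eq:snr}
\frac{\kappa K_j^2}{N_j}=\frac{\theta w_je^{h_j/2}}{4h_j^4}\ge\frac{e^{h_j/2-\Delta}}{16h_j^5}\ge48\rho h_j.
\end{equation}
Thus, if $|U_j|\le N_j$, Lemma~\ref{lem:flux} applies to $U_j$ and $K_j$ with $h=2h_j$. Since $N_jh_j\ge m$ and $\kappa\le\rho/2$, \eqref{eq:snr} also gives $K_j\ge\sqrt m\ge\Lambda^{3/2}$. The terms $C\Lambda$ in Lemma~\ref{lem:layers} are therefore $o(K_j)$.

\textit{The layers.} Say that an active block $\cC$ \textit{ignites at level $j$} if
\[
\sum_{u\in\cC}\P(|y_u|\ge\tau_j)\ge2me^{-h_j/4}/h_j^2=2K_j/w_j.
\]
This is a deterministic property of $\beta$. We claim that on $\cE$, for each $j\le R$:
\begin{enumerate}
\item[(i)] $|U_j|\le N_j$;
\item[(ii)] $|U_j\cap\cC|\le K_j/2$ for every inactive block;
\item[(iii)] $|U_j\cap\cC|\ge3K_j/2$ for every block that ignites at some level $i\le j$.
\end{enumerate}
We use induction on $j$. An inactive $u\in V_j$ has $|y_u|\ge\tau_j$ with probability at most $e^{-h_j}$. For $j>1$ it passes the flux test with conditional probability at most $e^{-2h_{j-1}}\le e^{-h_j}$, by (i), (ii) and Lemma~\ref{lem:flux}. For an inactive block, Lemma~\ref{lem:layers} gives
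\[
|U_j\cap\cC|\le2.2w_jm_+e^{-h_j}+C\Lambda\le K_j/2,
\]
because $h_j\ge20$. Applying the same lemma to $S^c$, and with $q=\omega_u=1$ to each active block, gives
\[
|U_j|\le2.2w_jpe^{-h_j}+1.1w_jgm_++C(g+1)\Lambda\le N_j.
\]
A block that ignites at level $j$ has $|U_j\cap\cC|\ge1.8K_j-C\Lambda$. If it ignited earlier, then by (iii) and Lemma~\ref{lem:flux} each of its vertices in $V_j$ passes the flux test with conditional probability at least $1/2$. In that case $|U_j\cap\cC|\ge0.45w_jm_--C\Lambda$. Both lower bounds exceed $3K_j/2$, which proves the claim.

\textit{The risk.} Apply Lemma~\ref{lem:flux} to $U_R$, with $h=2\ell$. An inactive vertex is selected with probability at most $e^{-2\ell}+p^{-4}$ (up to a harmless factor $2$ in the second term, for the two sides). The same bound holds for the probability that a vertex of an ignited block is missed. So Lemma~\ref{lem:risk} applies, and the ignited blocks contribute $O(s)$ to its sum.

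Let $\cC$ be an active block that never ignites, and put $\nu(t)=\#\{v\in\cC:|\beta_v|\ge t\}$. If $|\beta_v|\ge\mu$ then $\P(|y_v|\ge\tau_1)\ge\bar\Phi(\mu)$, so (F1) gives $\nu(\mu)\le3m/\mu^3$. If $|\beta_v|\ge\tau_j$ then $\P(|y_v|\ge\tau_j)\ge1/2$, so $\nu(\tau_j)\le4m/h_j^2$. Since $\tau_R^2=2\ell$ and $h_{j+1}\le2h_j$,
\[
\sum_{v\in\cC}\min\{\beta_v^2,2\ell\}\le m_+\mu^2+2h_1\nu(\mu)+\sum_{j<R}2h_{j+1}\nu(\tau_j)\le m\mu^2+Cm.
\]
Summing over the active blocks gives $\cR\le\mu^2+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
If $\Delta'>\ell-\sqrt\Lambda$, then $\psi(\Delta)=2\ell-o(\Lambda)$ by \eqref{eq:holder}, and \eqref{eq:soft} suffices. Otherwise $\Lambda^{1/4}\le t\le\Lambda^{1/2}$, and the definitions give $\tau-t=\sqrt{\psi(\Delta')}$. Since $t^2=\tau^2/2-\Delta'$, $t^2/2\le\ell-\Delta'$ and $\theta e^{\Delta'}\ge1$,
\[
\kappa K_R^2=p\theta\Lambda^4e^{-t^2}\ge\Lambda^4pe^{-\tau^2/2},\qquad
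\kappa K_R=k\theta\Lambda^2e^{-t^2/2}\ge\Lambda^2g.
\]
Put $N_j=2pe^{-\tau^2/2}+5gK_j$. It follows that $K_j\ge c\Lambda^2$ and $\kappa K_j^2\ge c\Lambda^2N_j$ for all $j\le R$. If $|U_j|\le N_j$, then Lemma~\ref{lem:flux} applies to $U_j$ and $K_j$ with error probability $p^{-4}$.

For a block $\cC$, let
\[
M_\cC=\frac1{2R}\sum_{u\in\cC}\P(|y_u|\ge\tau).
\]
Let $q_{\cC,j}$ be the probability, given the past at layer $j$, that a vertex $u\in\cC$ outside the earlier layers has $H_u(U_i)<K_i$ for all $i<j$. This is the same for all such $u$, and it is non-increasing in $j$. For $u\in\cC\cap V_j$ we have $\P(u\in U_j\mid\text{past})=q_{\cC,j}\P(|y_u|\ge\tau)$. With $K_{R+1}=K_R/2$, we claim that on $\cE$,
\begin{equation}\label{eq:invariant}
q_{\cC,j}M_\cC\le4K_j\qquad\text{for all active $\cC$ and all $j\le R+1$.}
\end{equation}
This holds for $j=1$ because $4K_1\ge p$. Suppose it holds for some $j\le R$. By Lemma~\ref{lem:layers},
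\[
|U_j|\le1.1pe^{-\tau^2/2}+4.4gK_j+C(g+1)\Lambda\le N_j.
\]
If $q_{\cC,j}M_\cC\le2K_j=4K_{j+1}$, the next step follows by monotonicity. Otherwise $|U_j\cap\cC|\ge1.8K_j-C\Lambda\ge3K_j/2$, so $q_{\cC,j+1}\le p^{-4}$ and again the next step follows. This proves \eqref{eq:invariant}.

An inactive block has $M_\cC\le me^{-\tau^2/2}\le K_R/\Lambda^2$, so on $\cE$ we have $|U_j\cap\cC|\le K_j/2$ for all $j$. Its vertices are selected with probability $O(Rp^{-4})$, and Lemma~\ref{lem:risk} applies.

Finally, put $\mu=\tau-t+1$. For an active block let $\nu_\cC=\#\{v\in\cC:|\beta_v|\ge\mu\}$, so that $M_\cC\ge\nu_\cC\bar\Phi(t-1)/(2R)$. A vertex of $\cC$ on side 2 is missed with conditional probability $q_{\cC,R+1}$. On $\cE$, \eqref{eq:invariant} and (F1) give
\[
q_{\cC,R+1}\,\nu_\cC\le\frac{4RK_R}{\bar\Phi(t-1)}\le Cm\Lambda^{7/2}e^{-t}\le\frac m\Lambda.
\]
The same holds with the sides exchanged. Since $\ell\le\Lambda$, vertices with $|\beta_v|\ge\mu$ contribute $O(s)$ to the sum in Lemma~\ref{lem:risk}. The others contribute at most $|S|\mu^2$. By \eqref{eq:holder},
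\[
\cR\le\big(\sqrt{\psi(\Delta')}+1\big)^2+C=\psi(\Delta)+o(\Lambda).\qedhere
\]
\end{proof}

\subsection{Proofs for the low-degree bound}

\begin{proof}[Proof of Lemma~\ref{lem:cumulant}]
For a pair $e=\{i,j\}$, let $\chi_e=\one\{x_i=x_j\}$ and $P_e=b+(a-b)\chi_e$. For a set $\alpha$ of pairs, let $c_\alpha$ be the joint cumulant of $\xi$ and $(\chi_e)_{e\in\alpha}$. Thus $c_\emptyset=q$, and the moment--cumulant identity reads
\begin{equation}\label{eq:mc}
\E\Big[\xi\prod_{e\in\gamma}\chi_e\Big]=\sum_{\alpha\subseteq\gamma}c_\alpha\,\E\prod_{e\in\gamma\setminus\alpha}\chi_e.
\end{equation}
Define
\[
Z=\sum_{|\alpha|\le D}c_\alpha\prod_{e\in\alpha}\frac{(a-b)(A_e-P_e)}{P_e(1-P_e)}.
\]
Let $f=\prod_{e\in\gamma}\frac{A_e-b}{a-b}$ with $|\gamma|\le D$. Conditioning on the labels shows that $\E[f\xi]$ and $\E[fZ]$ are the two sides of \eqref{eq:mc}. These $f$ span the polynomials of degree at most $D$. For every such polynomial, therefore,
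\[
\E(f-\xi)^2=\E f^2-2\E[fZ]+q\ge q-\E Z^2.
\]
The terms of $Z$ are orthogonal given the labels, and $P_e(1-P_e)\ge b/2$. Hence
\[
\E Z^2\le q^2+\sum_{1\le|\alpha|\le D}(2\kappa)^{|\alpha|}c_\alpha^2.
\]

By independence of the labels, a non-empty $\alpha$ has $c_\alpha=0$ unless it is a connected graph containing $v$. Let such a graph have $d$ edges and vertex set $\{v\}\cup J$, where $v\notin J$ and $|J|=r$. The cumulant is a signed sum, over partitions of the $d+1$ variables, of products of moments. The absolute values of the coefficients sum to at most $(d+1)^{d+1}$, since this bounds the number of ordered partitions.

Factor each moment over connected components. Each product then involves vertex sets $W_0,W_1,\dots$ that cover $\{v\}\cup J$, where $W_0\ni v$ is the component carrying $\xi$. The factor for $W_0$ is the probability that $\xi=1$ and all labels in $W_0$ agree, which is at most $q\prod_{i\in W_0\setminus\{v\}}\pi_i$. The factor for any other $W_j$ is the probability that its labels agree, which is at most $\prod_{i\in W_j\setminus\{u\}}\pi_i$ for any $u\in W_j$. As $\alpha$ is connected, we may order the sets so that each one after $W_0$ meets an earlier one, and choose $u$ in that intersection. Every $i\in J$ then contributes a factor $\pi_i$, so
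\[
|c_\alpha|\le(d+1)^{d+1}q\prod_{i\in J}\pi_i.
\]

We have $r\le d\le\min\{D,r^2\}$, and hence $d\le r\sqrt D$. For given $J$ and $d$ there are at most $D^{2d}$ graphs. Also $(d+1)^{2(d+1)}\le(2D)^{4d}$ and $(2\kappa)^d\le(2\kappa)^r\rho^d$. Summing over $d$, $J$ and $r$,
\[
\sum_{1\le|\alpha|\le D}(2\kappa)^{|\alpha|}c_\alpha^2\le q^2\sum_{r\ge1}\Big(2\kappa(16\rho D^7)^{\sqrt D}\sum_i\pi_i^2\Big)^r\le q^2\sum_{r\ge1}2^{-r}=q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We may assume $D\ge1$. Fix $\eta>0$ and put $\Delta'=\min\{\Delta,\ell\}-\eta\Lambda$. If $\Delta'\le0$, then $\psi(\Delta)\le C\sqrt\eta\,\Lambda$. By \eqref{eq:holder}, and since $\eta$ is arbitrary, it suffices to prove $\cR\ge(1-o(1))\psi(\Delta')$ when $\Delta'>0$. In that case $\theta=e^{-\Delta}$ and $g\le k/2$.

Let $\mu^2=\psi(\Delta')$, $\xi_v=\one\{x_v\le g\}$ and $\beta_v=\mu\xi_v$. Conditionally on $y$ the labels are independent, and the law of $A$ given the labels is unchanged. With $Q_v=e^{\mu y_v-\mu^2/2}$,
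\[
q_v:=\P(\xi_v=1\mid y)=\frac{gQ_v}{k-g+gQ_v},\qquad
\pi_v:=\max_c\P(x_v=c\mid y)\le\max\Big\{\frac2k,\frac{q_v}g\Big\}.
\]
For $0\le u\le1$ we have $q_v\le\min\{1,2e^{-\ell}Q_v\}\le2(e^{-\ell}Q_v)^u$, so
\[
\E[q_v\mid\xi_v=1]\le2\exp\big(-u\ell+u(1+u)\mu^2/2\big).
\]
If $\Delta'\le2\ell/3$, take $u=1$. Otherwise put $t=\sqrt{2(\ell-\Delta')}$ and take $u=t/\mu$; by \eqref{eq:psi}, $t\le\mu$ and $\ell=\mu^2/2+t\mu$. In both cases the exponent equals $\Delta'-\ell$. Therefore
\begin{equation}\label{eq:qsq}
\E q_v^2=\E[q_v\xi_v]\le\frac{2g}k\,e^{\Delta'-\ell}.
\end{equation}
It follows that $\sum_v\E q_v^2\le2sp^{-\eta}$, and that
\[
\E\Big[\kappa\sum_v\pi_v^2\Big]\le\kappa p\Big(\frac4{k^2}+\frac{2e^{\Delta'-\ell}}{gk}\Big)=4\theta+2\theta e^{\Delta'}\le6p^{-\eta}.
\]
The event $\cG=\{\kappa\sum_v\pi_v^2\le p^{-\eta/2}\}$ depends only on $y$ and has probability $1-o(1)$. Our assumption on $D$ gives $(64\rho D^7)^{\sqrt D}=p^{o(1)}$. On $\cG$ we may thus apply Lemma~\ref{lem:cumulant} to $\hat\beta_v/\mu$, conditionally on $y$. This yields
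\[
s\,\cR(\hat\beta)\ge\mu^2\sum_v\E\big[(q_v-2q_v^2)\one_\cG\big]\ge\mu^2\big(\E[|S|\one_\cG]-4sp^{-\eta}\big)=(1-o(1))s\mu^2.
\]
The last step uses $\E|S|=s$, $\E|S|^2\le2s^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs for the minimax risk}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For a subset $T$ of a block, (F2) with $M=am^2$ shows that $|e(T)-a\binom{|T|}2|>d_0$ has probability at most $2e^{-3m}$. A union bound over at most $k2^{m_+}$ such subsets proves the first claim.

Now fix $W$ with $m_-\le|W|\le m_+$. Let $\cC_*$ be a block with the largest intersection with $W$, and put $j=|W\setminus\cC_*|$. Divide $W$ into bins as follows. Each intersection $W\cap\cC_c$ of size at least $\eps m$ is a bin. The smaller intersections are merged greedily into bins of size at most $2\eps m$, all but one of size at least $\eps m$. There are at most $2/\eps$ bins, and each vertex has at least $j-2\eps m$ vertices of $W$ outside its bin. The number $N$ of pairs in different bins therefore satisfies
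\[
N\ge mj/2-C\eps m^2.
\]
The number of edges among these pairs is $\mathrm{Binomial}(N,b)$. If $W\in\cF$, it is at least $aN-3d_0/\eps$. Chernoff's bound with $\lambda=\log\frac{a(1-b)}{b(1-a)}\le2(a-b)/b$ gives
\[
\P(W\in\cF)\le\exp\big(-N\,\KL(a\|b)+3\lambda d_0/\eps\big)
\le\exp\Big(-\frac{\cI j}2+Cm\Big(\eps\cI+\frac{1+\sqrt\cI}\eps\Big)\Big).
\]
Put $\cI'=\min\{\cI,2\log k\}$. A probability is at most its own power $\cI'/\cI$, and $\sqrt{\log k}/\eps=\eps\log k$. Hence
\[
\P(W\in\cF)\le\exp\big(-\cI'j/2+C\eps m\log k\big).
\]

To specify a set $W$ with $|W\setminus U|\le\eps m$, choose $\cC_*$ and $W\cap\cC_*$ in at most $k2^{m_+}$ ways. Then choose $W\setminus(\cC_*\cup U)$ in at most $(ek/\eps)^{\eps m}$ ways. The product of these counts is at most $\exp(C\eps m\log k)$. The remaining $i\le j$ vertices lie in $U$, and
\[
\sum_{i\le m_+}\frac{(me^u)^i}{i!}e^{-\cI'i/2}\le\exp\big(m+m_+(u-\cI'/2)_+\big).
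\]
Finally, $(u-\cI'/2)_+=(u-\cI/2)_+$ because $u\le\log k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jung}]
Write $r_T=\max_{T'\in\cM}\|y_{T'\setminus T}\|$. If $T,T'$ are independent with any common law on $\cM$, then
\[
\E\|y_T-\E y_T\|^2=\tfrac12\E\|y_T-y_{T'}\|^2=\E\|y_{T'\setminus T}\|^2\le\E r_T^2.
\]
The function $\E[\|\bar y-y_T\|^2-r_T^2]$ is convex in $\bar y$ and linear in the law of $T$. By the minimax theorem on the convex hull of the vectors $y_T$, we get $\min_{\bar y}\max_T(\|\bar y-y_T\|^2-r_T^2)\le0$. Take $\bar y$ to be the unique minimiser.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\eps=(\log k)^{-1/4}$.

\textit{Upper bound.} In view of \eqref{eq:soft}, it suffices to attain $(2\log k-\cI)_++o(\log k)$. Let $\cM$ consist of all unions of at most $g$ members of $\cF$, including the empty union. Take $\bar y$ from Lemma~\ref{lem:jung}, and let $\hat\beta$ be its projection onto the ball of radius $p$ about $y$. The events that $\|z\|>p$, or that some block is missing from $\cF$, contribute $o(1)$ to the risk. Outside them, $S\in\cM$ and $\beta$ lies in the ball. As $y=z$ off $S$,
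\[
\|\hat\beta-\beta\|\le\|\bar y-y_S\|+\|z_S\|\le\max_{T\in\cM}\|z_T\|+\|z_S\|.
\]
The family $\cM$ is independent of $z$, and has at most $(1+|\cF|)^g$ members, each of size at most $2s$. For a fixed $T$ we have $\E\exp((1-\eps)\|z_T\|^2/2)=\eps^{-|T|/2}$. Jensen's inequality, and Lemma~\ref{lem:count} with $U=\{1,\dots,p\}$, therefore give
\[
\E\max_{T\in\cM}\|z_T\|^2\le\frac2{1-\eps}\Big(g\log(1+\E|\cF|)+s\log\frac1\eps\Big)\le s\big[(2\log k-\cI)_++C\eps\log k\big].
\]
Since $\E\|z_S\|^2\le2s$, the upper bound follows from Minkowski's inequality.

\textit{Lower bound.} Put $\mu^2=\min\{2\ell,(2\log k-\cI)_+\}$ and fix $\eta\in(0,1)$. It suffices to show that $\cR\ge(1-\eta-o(1))\mu^2$ whenever $\mu^2\ge\eta\log k$.

We make the problem symmetric by supplying extra data. Divide the $k$ labels into $B=\lceil k/g\rceil$ bundles of at most $g$ labels each, and let $S_j$ be the set of vertices with label in bundle $j$. For each $j$ observe, with independent standard Gaussian noises,
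\[
y^{(j)}=\sqrt{1-\eta}\,\mu\one_{S_j}+z^{(j)},\qquad
\tilde y^{(j)}=\sqrt\eta\,\mu\one_{S_j}+\tilde z^{(j)}.
\]
Write $\mathbf y$ and $\tilde{\mathbf y}$ for the two collections. We bound the mutual information $\MI(x;A,\mathbf y,\tilde{\mathbf y})$ from both sides.

The vector $\sqrt{1-\eta}\,y^{(j)}+\sqrt\eta\,\tilde y^{(j)}$ equals $\mu\one_{S_j}$ plus standard Gaussian noise. Let $U_j$ be the set where it is at least $\mu-1/\eps$. Given the labels, $U_j$ is independent of $A$. Since $s\le pe^{-\mu^2/2}$ and $\mu/\eps\le\sqrt2\,\eps\log k$,
\[
\E|U_j|\le2p\exp\big(-\mu^2/2+\sqrt2\,\eps\log k\big).
\]
Let $\cC$ be a block of bundle $j$, and put $u=\log k-\mu^2/2+2\eps\log k$, which lies in $[0,\log k]$ for large $k$. We have $\E|\cC\setminus U_j|=m\bar\Phi(1/\eps)=o(\eps m)$. By Markov's inequality, $|U_j|\le me^u$ and $|\cC\setminus U_j|\le\eps m$ with probability $1-o(1)$.

Now apply Lemma~\ref{lem:count} and Markov's inequality, recalling that $\mu^2+\cI\le2\log k$. With probability $1-o(1)$, the observable list $\{W\in\cF:|W\setminus U_j|\le\eps m\}$ contains $\cC$, and the logarithm of its size is at most
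\begin{equation}\label{eq:list}
m\big[\log k-(\mu^2+\cI)/2+o(\log k)\big].
\end{equation}
If this fails but the labelling is regular, $\cC$ has at most $\exp(Cm\log k)$ possible values. If the labelling is irregular, which has probability at most $p^{-7}$, it has at most $2^p$. Revealing which of the three cases holds costs entropy at most $\log3$. So the conditional entropy of $\cC$ given $(A,\mathbf y,\tilde{\mathbf y})$ also satisfies the bound \eqref{eq:list}. The $k$ blocks determine $x$, whose entropy is $p\log k$. Summing over the blocks,
\begin{equation}\label{eq:milower}
\MI(x;A,\mathbf y,\tilde{\mathbf y})\ge p(\mu^2+\cI)/2-o(p\log k).
\end{equation}

In the other direction, a conditional mutual information is at most the expected divergence from any reference law that depends only on the conditioning variables. Compare $A$ with $G(p,b)$, and $\mathbf y$ with pure noise. Compare $\tilde y^{(j)}$ with a standard Gaussian vector centred at $\sqrt\eta\,\mu\,\E[\one_{S_j}\mid A,\mathbf y]$. Writing $M_j=\E\|\one_{S_j}-\E[\one_{S_j}\mid A,\mathbf y]\|^2$, we obtain
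\[
\MI(x;A)\le\frac{p\cI}2,\qquad
\MI(x;\mathbf y\mid A)\le\frac{(1-\eta)p\mu^2}2,\qquad
\MI(x;\tilde{\mathbf y}\mid A,\mathbf y)\le\frac{\eta\mu^2}2\sum_jM_j.
\]
The chain rule and \eqref{eq:milower} now give $\sum_jM_j\ge(1-o(1))p$. As $k/g\to\infty$, some $j$ has $M_j\ge(1-o(1))p/B=(1-o(1))s$. Choose $\beta=\sqrt{1-\eta}\,\mu\one_{S_j}$. Every estimator based on $(A,y^{(j)})$ has mean squared error at least $(1-\eta)\mu^2M_j$, as required.
\end{proof}

\section{Analysis of the two reductions}

\begin{proof}[Proof of Proposition~\ref{prop:pc}]
Suppose such an estimator exists. Choose $r'$ with $r<r'<2(\sqrt{1-\gamma}-\sqrt\gamma)^2$, and put $\mu^2=r'\log p$. Let $P$ be $N(\mu,1)$ conditioned to be at most $\mu+\sqrt{2\log m}$. Since $m\bar\Phi(\sqrt{2\log m})\to0$, the laws $P^{\otimes m}$ and $N(\mu,1)^{\otimes m}$ are within $o(1)$ in total variation. The density of $P$ with respect to $N(0,1)$ is at most
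\[
2\exp\big(\mu^2/2+\mu\sqrt{2\log m}\big)\le2p^{(\sqrt{r'/2}+\sqrt\gamma)^2-\gamma},
\]
and the last exponent is less than $1-2\gamma$. For a small fixed $\eta>0$, take $N\sim m^{2+\eta}$ and $\pi=2N/p$. Then $N(0,1)=\pi P+(1-\pi)P'$ for an explicit probability law $P'$.

Consider an input graph on $N$ vertices, possibly with a planted clique of size $m$. Keep each edge with probability $a$, and turn each non-edge into an edge with probability $2b-a$. Add $p-N$ new vertices, and join each new pair with probability $b$. Draw $M\sim\mathrm{Binomial}(p-m,\pi)$, which is at least $N-m$ with probability $1-o(1)$. Give the input vertices and $M-(N-m)$ of the new vertices independent values $y_i\sim P$. Give the others values from $P'$, and permute all vertices uniformly. If a clique was planted, the result is within $o(1)$ in total variation of our model, jointly with $\cC$, where $\cC$ is the clique and $\beta=\mu\one_\cC$.

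By Markov's inequality there is a constant $\delta>0$ such that, in the planted case, $\|\hat\beta-\beta\|^2\le(1-\delta)m\mu^2$ with probability at least $\delta$. Let $W$ be the set of input vertices with $\hat\beta_i\ge\delta\mu/4$. On this event
\[
|W|\le17m/\delta^2,\qquad|W\cap\cC|\ge\delta m/2.
\]
Declare a clique if $|W|\le17m/\delta^2$ and the number of input edges inside $W$ exceeds $\frac12\binom{|W|}2$ by at least $\delta^2m^2/32$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every set of at most $17m/\delta^2$ vertices in $G(N,1/2)$ has an edge count within $O(m^{3/2}\sqrt{\log N})=o(m^2)$ of its mean. So false alarms have probability $o(1)$. In the planted case, apply the same bound to $W$ and $W\cap\cC$ in the graph before planting. It shows that the excess in $W$ is at least $\delta^2m^2/16-o(m^2)$. The test thus has advantage at least $\delta-o(1)$ for cliques of size about $N^{1/(2+\eta)}$, contrary to the conjecture.
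\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Use $n_0=\lceil\sqrt{ns\log p}\rceil$ observations to compute a lasso estimate $\tilde\beta$, with penalty a sufficiently large constant times $\sigma\sqrt{\log p/n_0}$. For a standard Gaussian design with $n_0/(s\log p)\to\infty$, the error $h=\beta-\tilde\beta$ satisfies $\|h\|^2\le C\sigma^2s\log p/n_0=o(\sigma^2)$ with probability $1-o(1)$, uniformly over $2s$-sparse $\beta$ \citep{bickel,raskutti}. Condition on such a $\tilde\beta$.

Let $(X,Y)$ now denote the remaining $n_1=(1-o(1))n$ observations. The residual $r=Y-X\tilde\beta$ has i.i.d.\ $N(0,v)$ entries, where $v=\sigma^2+\|h\|^2$. Given $r$, the rows of $X$ are independent with laws $N(r_ih/v,\ \Id-hh^\top/v)$. Put $\omega=\|r\|^2/(n_1v)=1+O_P(n^{-1/2})$ and $\nu=\|r\|^2/n_1^2=\omega v/n_1$. Then, given $r$,
\[
\tilde\beta+X^\top r/n_1\sim N\big(\beta+(\omega-1)h,\ \nu(\Id-hh^\top/v)\big).
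\]
The Kullback--Leibler divergence of this law from $N(\beta,\nu\Id)$ is
\[
\frac{(\omega-1)^2\|h\|^2}{2\nu}+O\Big(\frac{\|h\|^4}{v^2}\Big)=o_P(1).
\]
The number $\nu$ is observed, and it is at most a deterministic $\tilde\sigma^2=(1+o(1))\sigma^2/n$ with probability $1-o(1)$. Obtain $\tilde y$ by adding independent $N(0,(\tilde\sigma^2-\nu)_+\Id)$ noise to $\tilde\beta+X^\top r/n_1$. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
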